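\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}
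\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sg}{sg}
\newcommand{\toproof}[1]{\hyperref[proof:#1]{\textnormal{\footnotesize\textsf{[proof $\to$]}}}}

\title[The universal law of robustness with arbitrary weights]{The universal law of robustness with arbitrary weights and arbitrary data distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bubeck and Sellke proved that, for every isoperimetric distribution in dimension $d$, a model with $p$ parameters of polynomial size can fit $n$ noisy labels only with Lipschitz constant $\widetilde\Omega(\sqrt{nd/p})$. Shmalo removed the size restriction for two-layer piecewise-linear networks by means of a uniform-norm entropy bound. We show that this entropy bound fails for deep networks.

We nevertheless remove the restriction at every depth, and assume nothing more about the data. For every mixture of isoperimetric distributions, a ReLU network with $p$ arbitrary real parameters, $U$ units and depth $D$ that fits $\varepsilon$ below the noise level satisfies, with high probability,
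\[
\operatorname{Lip}(f)\ge c\,\varepsilon\sqrt{\frac{nd}{pD\log(2pU/\varepsilon)}} .
\]
The inputs may lie in any separable metric space, including a discrete one. We also obtain a law for every data distribution, in terms of its concentration profile, and a bound on the robustness radius of classifiers that need not be continuous.

The main step is a cutting theorem in high dimension. For every random polynomial of degree $\Delta$ on $\mathbb R^p$, the space splits into $\widetilde O(p\Delta/\varepsilon)^{p+1}$ parts, on each of which the polynomial has constant sign with probability at least $1-\varepsilon$. It follows that ReLU networks with arbitrary weights have bracketing entropy $O(pD\log(2pU/\varepsilon))$ under every distribution, which is optimal. The algebraic structure is essential: in this generality the law is false if the parameter count is replaced by the pseudo-dimension.
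\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Fitting noisy labels smoothly takes more parameters than merely fitting them. Bubeck, Li and Nagaraj \cite{BLN} conjectured a precise tradeoff for two-layer networks on spherical or Gaussian data. Bubeck and Sellke \cite{BS} then proved the bound
\begin{equation}\label{eq:BS}
\Lip(f)\ \ge\ \widetilde\Omega\bigl(\eps\sqrt{nd/p}\bigr)
\end{equation}
for functions fitting $n$ samples $\eps$ below the noise level. Their law is universal in two respects. The model can be any class with a Lipschitz parameterization by $p$ numbers, and the data can be any mixture of distributions on which Lipschitz functions concentrate at scale $1/\sqrt d$. The parameters, however, must have polynomial size. A three-layer example with a specially constructed activation \cite[Appendix~A]{BS} shows that this hypothesis cannot simply be deleted.

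The law has been extended to other data models \cite{WHZ,Peter,Modular} and to discontinuous classifiers \cite{vBFDMK}, as far as we know always for finite or boundedly parameterized classes. Shmalo \cite{Shmalo} allowed arbitrary weights in two-layer piecewise-linear networks. A rigidity lemma for kinks shows there that the Lipschitz networks have a small net in the uniform norm, and the argument of \cite{BS} then applies to any suitably localized distribution with concentration. In view of the three-layer example, \cite{Shmalo} regards depth two as critical. This leaves the following question.

\begin{question}\label{q:main}
Does \eqref{eq:BS} hold for deep ReLU networks with arbitrary weights, when concentration is all that is known about the data?
\end{question}

We answer it affirmatively, with $pD$ in place of $p$ at depth $D$. Neither of the two standard measures of complexity suffices for this. The small uniform nets of \cite{Shmalo} do not exist at depth five (Proposition~\ref{prop:nonet}). A bound on the pseudo-dimension does not imply the law on concentrated metric spaces (Proposition~\ref{prop:pdim}). We use bracketing entropy instead. Our main work is to show that, for networks with arbitrary weights and under every distribution, it is nearly linear in the number of parameters.

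\subsection{Notation and conventions}\label{ssec:notation}
\begin{itemize}
\item $(X,\rho)$ is a separable metric space and $\mu$ is a Borel probability measure on it, not a point mass. Lipschitz constants refer to $(X,\rho)$, and one may take $X$ to be the support of $\mu$.
\item The data $(x_i,y_i)_{i\le n}$ are i.i.d., with $x_i\sim\mu$, $|y_i|\le1$ and $\sigma^2:=\EE\Var(y\mid x)>0$. For $\eps\in(0,\sigma^2]$, a function \emph{$\eps$-fits} the data if $\frac1n\sum_i(f(x_i)-y_i)^2\le\sigma^2-\eps$. The failure probability is $\delta\in(0,1)$.
\item For bounded $h$ put $\Lambda_h(\lambda)=\log\EE_\mu e^{\lambda(h-\EE_\mu h)}$. We call $\mu$ \emph{$\tau$-concentrated} if $\Lambda_h(\lambda)\le\tau^2\lambda^2/2$ for all $\lambda$ and all bounded $1$-Lipschitz $h$. The isoperimetry assumption of \cite{BS} is the case $X=\R^d$, $\tau^2=O(1/d)$.
\item The \emph{concentration profile} of an arbitrary $\mu$ is
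\[
\omega(t)=\sup_h\,\inf_{\lambda>0}\frac{t+\Lambda_h(\lambda)}{\lambda},
\]
with $h$ ranging over the bounded $1$-Lipschitz functions. Statements involving $\omega(t)$ are void when it is infinite.
\item $\clip(t)=\max(-1,\min(1,t))$, and $\sign$ takes values in $\{-1,0,1\}$.
\item A \emph{bracket} is a pair of Borel functions $a\le b$ from $X$ to $[-1,1]$. Its \emph{size} is $\EE_\mu(b-a)$. It \emph{contains} $f$ if $a\le\clip\circ f\le b$ at every point of $X$.
\item $c,C$ are positive absolute constants whose values may vary.
\end{itemize}

\begin{definition}[Algebraic model]\label{def:model}
A family $\FF=(f_\theta)_{\theta\in\R^p}$ of functions on $X$ is a \emph{$(p,D,s,\Delta)$-model} if each value $f_\theta(x)$ is computed as follows. There are $D-1$ rounds, and each round evaluates the signs of $s$ polynomials in $\theta$. The output is one more polynomial in $\theta$. All these polynomials have degree at most $\Delta$. Their coefficients are arbitrary Borel functions of $x$ and of the signs found in earlier rounds. Here $p,D,s,\Delta\ge1$, and we put
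\[
\En(\eps):=pD\log\frac{2pDs\Delta}{\eps}.
\]
\end{definition}

The parameter ranges over all of $\R^p$. ReLU networks of depth $D$ with $U$ hidden units form a $(p,D,2U,D)$-model (Lemma~\ref{lem:form}); a two-layer network has $D=2$.

\subsection{The results}

\begin{theorem}[Universal law with arbitrary weights]\label{thm:main}
Let $\FF$ be a $(p,D,s,\Delta)$-model and let $\mu$ be a mixture of $J$ distributions, each $\tau$-concentrated. If $n\ge C\eps^{-2}(J+\log(1/\delta))$, then with probability at least $1-\delta$ every $f\in\FF$ that $\eps$-fits the data satisfies
\[
\Lip(f)\ \ge\ \frac{c\,\eps}{\tau}\sqrt{\frac{n}{\En(\eps)+\log(1/\delta)}} .
\]
\end{theorem}
\toproof{main}

\begin{corollary}[Piecewise-linear networks]\label{cor:relu}
Suppose also that $\tau^2\le\kappa/d$. Fix a feed-forward architecture with $p$ parameters, $U$ hidden units, depth $D$ and a piecewise-linear activation with $K$ pieces. Weight sharing and skip connections are allowed. With probability at least $1-\delta$, every choice of real weights that $\eps$-fits the data has
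\[
\Lip(f)\ \ge\ c\,\eps\sqrt{\frac{nd}{\kappa\,\bigl(pD\log(2pKU/\eps)+\log(1/\delta)\bigr)}} .
\]
\end{corollary}
\toproof{main}

This covers all the distributions considered in \cite{BS}. It also covers strings of $d$ independent tokens with the normalized Hamming distance, for which $\tau^2=1/(4d)$. The next two theorems make no assumption on $\mu$.

\begin{theorem}[A law for every distribution]\label{thm:any}
Let $\FF$ be a $(p,D,s,\Delta)$-model, let $n\ge C\eps^{-2}\log(2/\delta)$, and put $t=1+C(\En(\eps)+\log(1/\delta))/n$. With probability at least $1-\delta$, every $f\in\FF$ that $\eps$-fits the data satisfies
\[
\Lip(f)\ge\frac{\eps}{100\,\omega(t)} .
\]
\end{theorem}
\toproof{main}

\begin{theorem}[Robustness radius]\label{thm:radius}
Let $\FF$ be a $(p,D,s,\Delta)$-model, and let the labels be uniform signs independent of the inputs. Let $\eps\in(0,\frac12]$ and $n\ge C\eps^{-2}\log(2/\delta)$, and put $t=1+C(\En(1)+\log(1/\delta))/n$. With probability at least $1-\delta$, for every $f\in\FF$ there are fewer than $(\frac12+\eps)n$ indices $i$ such that
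\[
y_if(x)>0\quad\text{for all $x$ with }\rho(x,x_i)<5\,\omega(t)/\eps .
\]
\end{theorem}
\toproof{radius}

For a $\tau$-concentrated measure $\omega(t)\le\tau\sqrt{2t}$. On isoperimetric data, with $\eps$ and $\delta$ fixed, the radius in Theorem~\ref{thm:radius} is therefore $\widetilde O\bigl(\sqrt{1/d+pD/(nd)}\bigr)$. If only the exponential bound $\Lambda_h(1/\tau)\le1$ is available, as under a Poincar\'e inequality, then $\omega(t)\le\tau(1+t)$.

Behind these laws are two statements that involve no metric.

\begin{theorem}[Distribution-free bracketing entropy]\label{thm:brackets}
For every $\mu$ and every $\eps\in(0,1]$, a $(p,D,s,\Delta)$-model is covered by $\exp(C\En(\eps))$ brackets of size at most $\eps$.
\end{theorem}
\toproof{brackets}

\begin{theorem}[Cuttings in high dimension]\label{thm:cutting}
Let $P$ be a random polynomial of degree at most $\Delta$ on $\R^p$, with any Borel law, and let $\eps\in(0,\frac12]$. There is a partition of $\R^p$ into at most
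\[
\Bigl(C\,\frac{p\Delta}{\eps}\,\log^2\frac{p\Delta}{\eps}\Bigr)^{p+1}
\]
parts such that, for each part $\Theta$, the sign of $P$ is constant on $\Theta$ outside an event of probability at most $\eps$.
\end{theorem}
\toproof{cutting}

For hyperplanes this is a form of the classical cutting lemma \cite{CF}, and Braverman, Kol, Moran and Saxena \cite{BKMS} obtained $(p/\eps)^{O(p)}$ brackets for halfspaces. Linearization extends their result to degree $\Delta$, at the price of replacing $p$ by $\binom{p+\Delta}{\Delta}$; see \cite{HRS}. Polynomial partitioning \cite{GK,Guth,TY} gives the optimal power of $1/\eps$ in fixed dimension, with constants depending on the dimension. For us the dimension is the number of weights, and even a factor $e^{p^2}$ would destroy \eqref{eq:BS}. To our knowledge, Theorem~\ref{thm:cutting} is the first bound of the form $(p\Delta/\eps)^{O(p)}$ for $\Delta\ge2$.

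\subsection{Guide to the results}
The proofs are collected in Appendix~\ref{app:proofs}.
\begin{itemize}
\item \ref{lem:form}: networks are algebraic models.
\item \ref{lem:iso}--\ref{lem:cover}: isotropic position, a polynomial partition, and a covering lemma. These give Theorem~\ref{thm:cutting}.
\item \ref{prop:rigid}: rigidity of activation patterns. This gives Theorems~\ref{thm:radius} and~\ref{thm:brackets}.
\item \ref{lem:envelope}--\ref{prop:core}: the law for any class with few brackets. This gives Theorems~\ref{thm:main} and~\ref{thm:any}.
\item \ref{cor:smooth}: smooth activations, with doubly logarithmic dependence on the weights.
\item \ref{prop:nonet}, \ref{prop:pdim}: uniform nets and pseudo-dimension cannot replace brackets.
\end{itemize}

\subsection{The idea of the proof}

The union bound of \cite{BS} needs finitely many Lipschitz functions that control the whole class on the sample. An $L^1(\mu)$ net is too weak, since an interpolant may be almost constant outside a tiny set around the data. Brackets lie between $L^1$ nets and uniform nets, and they are enough because \emph{a supremum of $L$-Lipschitz functions is $L$-Lipschitz}. Within one bracket, all the Lipschitz networks differ from a fixed one by at most a single Lipschitz function of small mean. Concentration applies to that function as well.

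To produce brackets we cut the parameter space, one layer at a time, into parts on which most inputs have a fixed activation pattern. This reduces everything to Theorem~\ref{thm:cutting}. By the minimax theorem, it suffices to cut a given distribution $\nu$ of parameters into few cells so that every hypersurface of degree $\Delta$ meets cells of small total mass.

We map $\R^p$ to a sphere by the monomials of degree at most $k$, and change coordinates so that $\nu$ becomes isotropic. A hypersurface lands in a subspace of relative dimension at most $p\Delta/k$, so most of $\nu$ is far from it. It remains to cut the image into pieces of bounded angular diameter. The sphere has exponentially large dimension, but the image is described by $p$ parameters, so $O(p\log k)$ random hyperplanes suffice.

Several ingredients are borrowed. Isotropic position is due to Barthe and Forster \cite{Barthe,Forster}, and was applied to point location among hyperplanes in \cite{KLM}. Random hyperplane tessellations are studied in \cite{PV}. The combination of duality and $\eps$-nets follows Alon and Kleitman \cite{AK}. Refining layer by layer is the method behind the VC bounds of \cite{BMM,BHLM}.

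\section{The algebraic form}\label{sec:form}

A \emph{network of depth $D$} reads $x\in X$ through a fixed Borel map into a Euclidean space, and has $U$ hidden units in $D-1\ge1$ nonempty layers. Each unit applies an activation $\psi$ to an affine combination of the inputs and of units in earlier layers. The output is an affine combination of inputs and units. Every weight or bias is either a constant or one of the parameters $\theta_1,\dots,\theta_p$, and a parameter may be used any number of times.

\begin{lemma}[Networks are algebraic models]\label{lem:form}
If $\psi$ is piecewise polynomial with $K$ pieces of degree at most $r\ge1$, not necessarily continuous, then the networks of a given architecture form a $(p,D,KU,Dr^{D-1})$-model. In particular
\[
\En(\eps)\le CpD\bigl(\log(2pKU/\eps)+D\log r\bigr).
\]
\end{lemma}
\toproof{form}

\begin{remark}
A layer of max-pooling or of hard attention over given scores adds one round of at most $U^2$ comparisons, and a layer of pairwise products at most doubles the degree. Architectures that use these operations together with ReLU are thus models with $\En(\eps)\le CpD(D+\log(2pU/\eps))$.
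\end{remark}

\section{Cuttings}\label{sec:cut}

The \emph{cells} of polynomials $Q_1,\dots,Q_t$ on $\R^q$ are the connected components of $\{Q_1\cdots Q_t\ne0\}$. We use two classical facts.
\begin{itemize}
\item[(W)] If $t\ge q$ and the $Q_l$ have degree at most $k\ge1$, then both the number of cells and the number of vectors $(\sign Q_l(w))_{l\le t}$, $w\in\R^q$, are at most $(Ckt/q)^q$ \cite{Warren,PR}.
\item[(N)] Consider a finite or semialgebraic family of sets of VC dimension at most $V\ge1$ in a probability space. With probability at least $\frac12$, a sample of $\lceil C(V/\beta)\log(2/\beta)\rceil$ independent points meets every member of measure at least $\beta$ \cite{HW}.
\end{itemize}
Fix a countable dense set $\Gamma\subset\R^q$ such that the coordinates of all its points, taken together, are algebraically independent over $\mathbb Q$. Such a set can be chosen one coordinate at a time.

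\subsection{A polynomial partition}

The first lemma is a weighted form of the theorem of Barthe and Forster. We include its short proof.

\begin{lemma}[Isotropic position]\label{lem:iso}
Let $v_1,\dots,v_M\in\R^H$ be such that any $H$ of them are linearly independent. Let $\nu_1,\dots,\nu_M\in(0,1/H)$ sum to one. There is an invertible matrix $A$ such that the unit vectors $u_i=Av_i/\|Av_i\|$ satisfy $\sum_i\nu_iu_iu_i^\top=I/H$.
\end{lemma}
\toproof{iso}

\begin{proposition}[Partition]\label{prop:partition}
Let $k\ge2$ and $H=\binom{k+q}{q}$. Let $\nu$ be a finitely supported probability measure on $\Gamma$ whose atoms have mass less than $1/H$. There are $t=\lceil Cq\log k\rceil$ polynomials of degree at most $k$, none vanishing at a point of $\Gamma$, with the following property. For every nonzero polynomial $R$, the cells that meet $\{R=0\}$ have total $\nu$-mass at most
\[
\frac{4q\deg R}{k}.
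\]
The number of cells is at most $(Ck\log k)^q$.
\end{proposition}
\toproof{partition}

\subsection{From a partition to a cover}

Let $P$ and $\eps$ be as in Theorem~\ref{thm:cutting}. The partition above depends on $\nu$ and controls only generic points, whereas we must control every parameter. To reach the degenerate ones we add a variable. Put $q=p+1$, and for $(\theta,\eta)\in\R^p\times\R$ define
\[
\sg_P(\theta,\eta)=\begin{cases}\sign P(\theta)&\text{if }|P(\theta)|>|\eta|,\\0&\text{otherwise.}\end{cases}
\]
Call a set $G\subset\Gamma$ \emph{good} if $\PP(\sg_P\text{ is not constant on }G)\le\eps$. Subsets of good sets are good.

\begin{lemma}[Covering by good sets]\label{lem:cover}
Let $k=\lceil16q\Delta/\eps\rceil$. Every finite subset of $\Gamma$ is a union of at most $(Ck\log^2k)^q$ good sets.
\end{lemma}
\toproof{cover}

Theorem~\ref{thm:cutting} follows by compactness and by letting $\eta$ tend to zero.

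\section{Rigidity}\label{sec:rigid}

The rigidity lemma of \cite{Shmalo} bounds the coefficients of a Lipschitz network. The substitute below leaves the weights unbounded and fixes the activation pattern instead.

\begin{proposition}[Rigidity of activation patterns]\label{prop:rigid}
Let $\FF$ be a $(p,D,s,\Delta)$-model and $\eps\in(0,1]$. There is a partition of $\R^p$ into at most $\exp(C\En(\eps))$ parts, and for each part $\Theta$ a Borel set $E_\Theta\subset X$ with $\mu(E_\Theta)\le\eps$, such that the following holds. For all $\theta,\theta'\in\Theta$ and $x\notin E_\Theta$, the computations of $f_\theta(x)$ and $f_{\theta'}(x)$ find the same signs in every round, and
\[
\sign f_\theta(x)=\sign f_{\theta'}(x),\qquad|\clip f_\theta(x)-\clip f_{\theta'}(x)|\le\eps .
\]
\end{proposition}
\toproof{rigid}

\begin{remark}
The exceptional set depends only on the part. A VC bound gives a similar approximation of the outputs, but with an exceptional set depending on $\theta$ and $\theta'$. That is useless here, because $\theta$ is chosen after the data and its exceptional set may contain the whole sample.
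\end{remark}

\section{The probabilistic core}\label{sec:prob}

In this section $\FF$ is any class of functions on $X$.

\begin{lemma}[Lipschitz envelopes]\label{lem:envelope}
Suppose $\FF$ is covered by $N$ brackets of size at most $\eta$, and let $L>0$. There are at most $N$ pairs $(g,w)$ with the following properties. Each $g:X\to[-1,1]$ is $L$-Lipschitz. Each $w:X\to[0,2]$ is $2L$-Lipschitz and has $\EE_\mu w\le\eta$. Every $f\in\FF$ with $\Lip(f)\le L$ satisfies $|\clip\circ f-g|\le w$ on $X$ for one of the pairs.
\end{lemma}
\toproof{envelope}

Put $z_i=y_i-\EE[y_i\mid x_i]$, so that $|z_i|\le2$ and $\EE[z_i\mid x_i]=0$. The next lemma is from \cite{BS}.

\begin{lemma}[Correlation with the noise]\label{lem:noise}
Outside an event of probability $e^{-n\eps^2/8}$, every function $f$ that $\eps$-fits the data satisfies $\frac1n\sum_iz_i\clip f(x_i)\ge\eps/4$.
\end{lemma}
\toproof{noise}

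\begin{lemma}[The concentration profile]\label{lem:profile}
Let $h$ be bounded and $1$-Lipschitz. Then:
\begin{itemize}
\item[(a)] $\PP\bigl(\frac1n\sum_ih(x_i)>\EE h+\omega(t)\bigr)\le e^{-nt}$ for all $t>0$;
\item[(b)] $\EE|h-\EE h|\le2\omega(1)$;
\item[(c)] if $\mu(h=0)\ge1/e$, then $\EE h\le\omega(1)$.
\end{itemize}
\end{lemma}
\toproof{profile}

\begin{proposition}[The law for bracketed classes]\label{prop:core}
Suppose $\FF$ is covered by $N$ brackets of size at most $\eps/32$. In each of the following cases, with probability at least $1-\delta$, no $f\in\FF$ with $\Lip(f)\le L$ can $\eps$-fit the data.
\begin{itemize}
\item[(i)] $\mu$ is a mixture of $J$ distributions, each $\tau$-concentrated, $n\ge C\eps^{-2}(J+\log(1/\delta))$, and $L=(c\eps/\tau)\sqrt{n/\log(3N/\delta)}$.
\item[(ii)] $\mu$ is arbitrary, $n\ge C\eps^{-2}\log(2/\delta)$, and $L=\eps/(100\,\omega(t))$ with $t\ge1+\log(3N/\delta)/n$.
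\end{itemize}
\end{proposition}
\toproof{core}

\section{Smooth activations}\label{sec:smooth}

Call an activation $\psi$ \emph{regular} if it meets three conditions: it is Lipschitz on $\R$; it is within $O(e^{-|t|/2})$ of an affine function on each half-line; and it extends holomorphically to $|\operatorname{Im}z|\le1$ with at most linear growth. The logistic function, $\tanh$, softplus, SiLU and GELU are regular. For these we still need a bound $W$ on the weights, but it enters through $\log\log W$ rather than the $\log W$ of \cite{BS}.

\begin{corollary}[Regular activations]\label{cor:smooth}
Theorems~\ref{thm:main}, \ref{thm:any} and~\ref{thm:brackets} hold for networks with a regular activation $\psi$ and weights bounded by $W\ge1$, with $\En(\eps)$ replaced by
\[
C_\psi\,pD\Bigl(\log\frac{2pU}{\eps}+D\log\Bigl(D\log\frac{4UW}{\eps}\Bigr)\Bigr).
\]
\end{corollary}
\toproof{smooth}

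\section{Sharpness and scope}\label{sec:scope}

\paragraph{Depth.} By Corollary~\ref{cor:relu}, no fixed depth is critical for the law itself when the activation is piecewise linear. Depth does matter for uniform nets. At depth two, the bounded $L$-Lipschitz networks have uniform entropy $O(p\log(pL))$ at constant accuracy \cite{Shmalo}. At depth five this entropy can be of order $p^2$.

\begin{proposition}[No small uniform net]\label{prop:nonet}
For every $d\ge2$ there is a ReLU architecture on $\R^d$, of depth five and with at most $Cd$ weights, that realizes $\binom{2^d}{d}$ functions which take values in $[0,1]$, are $2d$-Lipschitz, and have pairwise uniform distance $1$ on the unit sphere.
\end{proposition}
\toproof{nonet}

\paragraph{Pseudo-dimension.} For ReLU networks, $\En(1)$ has the order of the pseudo-dimension bound in \cite{BHLM}. One might therefore expect Theorem~\ref{thm:main} to hold for every class, with its pseudo-dimension in place of $\En$. In the next example that would force $\Lip(f)\ge c\sqrt{d/\log d}$.

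\begin{proposition}[Pseudo-dimension does not give the law]\label{prop:pdim}
For infinitely many $d$ there are a finite metric space, whose uniform measure is $C/\sqrt d$-concentrated, and a class of $2$-Lipschitz functions on it with the following properties. The class has pseudo-dimension at most $Cd\log d$. With probability $1-o(1)$ it interpolates every choice of signs on $n=d$ independent uniform points.
\end{proposition}
\toproof{pdim}

\paragraph{Tightness.} For $p\ge CD\ge C^2$ there are ReLU architectures with $p$ weights, depth $D$ and VC dimension $V\ge cpD\log(p/D)$ \cite{BHLM}. Let $\mu$ be uniform on a shattered set. After shifting and rescaling the output, the clipped networks realize all $2^V$ sign vectors, and a bracket of size $\frac12$ contains at most $2^{V/4}$ of them. So Theorem~\ref{thm:brackets} is optimal up to the constant $C$ when $\eps=\frac12$ and $C\le D\le\sqrt p$.

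In Theorem~\ref{thm:cutting} the exponent cannot be less than $p$. Take $P(\theta)=\theta_I-T$, with $I$ uniform in $\{1,\dots,p\}$ and $T$ uniform in $[0,1]$. Each part meets the unit cube inside a box of average side length at most $\eps$, so at least $\eps^{-p}$ parts are needed.

The sums of bumps in \cite[Remark~1.1]{BS}, taken with a piecewise-quadratic profile, are models with $D=2$. They show that the rate $\sqrt{nd/p}$ in Theorem~\ref{thm:main} is sharp up to the logarithm.

\paragraph{Two layers.} On the sphere, with width $m$ and $\delta\ge e^{-md}$, Corollary~\ref{cor:relu} reads
\[
\Lip(f)\ge c\,\eps\sqrt{\frac{n}{m\log(2Kmd/\eps)}} .
\]
Compared with the main theorem of \cite{Shmalo}, the logarithm does not contain $n$, the number of pieces $K$ appears only inside it, and the circle $d=2$ is included.

\paragraph{What is not proved.} We do not remove the logarithm, and we construct no interpolants matching the dependence on $D$. Deep networks with smooth activations and completely unrestricted weights are not covered.

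\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:intro}}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:any} and Corollary~\ref{cor:relu}]\phantomsection\label{proof:main}
By Theorem~\ref{thm:brackets}, $\FF$ is covered by $N$ brackets of size at most $\eps/32$, where $\log(3N)\le C\En(\eps)$. The two theorems are now cases (i) and (ii) of Proposition~\ref{prop:core}. The corollary follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:form} with $r=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]\phantomsection\label{proof:radius}
Put $r=5\omega(t)/\eps$. Apply Proposition~\ref{prop:rigid} with accuracy $\frac14$, obtaining $N\le\exp(C\En(1))$ parts. Fix a part $\Theta$. Outside $E_\Theta$ the function $\sign f_\theta$ is the same for all $\theta\in\Theta$. Hence there are a sign $y_\Theta$ and a Borel set $A_\Theta$, with $\mu(A_\Theta)\ge\frac38>\frac1e$, such that $y_\Theta f_\theta\le0$ on $A_\Theta$ for every $\theta\in\Theta$.

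The function $h_\Theta=\min(\rho(\cdot,A_\Theta),r)$ is bounded and $1$-Lipschitz. By Lemma~\ref{lem:profile}(a) and (c), with probability at least $1-Ne^{-nt}\ge1-\delta/2$,
\begin{equation}\label{eq:radius}
\frac1n\sum_ih_\Theta(x_i)\le\omega(1)+\omega(t)\le2\omega(t)\qquad\text{for all }\Theta .
\end{equation}
By Hoeffding's inequality, with probability at least $1-\delta/2$ each label occurs at most $(1+\eps)n/2$ times.

Suppose both events occur, and some $f_\theta$ with $\theta\in\Theta$ has the stated property at $(\frac12+\eps)n$ or more indices. At least $\eps n/2$ of these have label $y_\Theta$. For each of them the open ball of radius $r$ about $x_i$ misses $A_\Theta$, so $h_\Theta(x_i)=r$. The left side of \eqref{eq:radius} is then at least $\eps r/2=\frac52\omega(t)$. This is a contradiction, since $\omega(t)>0$ by Lemma~\ref{lem:profile}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:brackets}]\phantomsection\label{proof:brackets}
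Apply Proposition~\ref{prop:rigid} with accuracy $\eps/4$, and pick $\theta_0$ in each part $\Theta$. On $E_\Theta$ put $a=-1$ and $b=1$. Elsewhere put $a=\clip(\clip f_{\theta_0}-\eps/4)$ and $b=\clip(\clip f_{\theta_0}+\eps/4)$. This bracket contains $f_\theta$ for all $\theta\in\Theta$, and its size is at most $2\mu(E_\Theta)+\eps/2\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutting}]\phantomsection\label{proof:cutting}
Let $N$ be the integer part of the bound in Lemma~\ref{lem:cover}. It is at most the bound in the theorem, because $k\le33p\Delta/\eps$.

\emph{Step 1 (all of $\Gamma$).} Enumerate $\Gamma$. By Lemma~\ref{lem:cover}, each initial segment has a coloring with $N$ colors whose color classes are good. Restrictions of such colorings have the same property. K\"onig's lemma therefore gives a partition $\Gamma=G_1\cup\dots\cup G_N$ in which every finite subset of every $G_l$ is good. By continuity of probability along increasing unions, each $G_l$ is good.

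\emph{Step 2 (all of $\R^p$).} For each $\theta\in\R^p$ choose points $(\theta_j,\eta_j)\in\Gamma$ with $\|\theta_j-\theta\|\le j^{-2}$ and $1/j<\eta_j<2/j$. For every polynomial $P$,
\begin{equation}\label{eq:limit}
\sg_P(\theta_j,\eta_j)=\sign P(\theta)\qquad\text{for all large }j.
\end{equation}
Indeed, if $P(\theta)\ne0$ this follows from continuity and $\eta_j\to0$. If $P(\theta)=0$, then $|P(\theta_j)|=O(j^{-2})$, which is eventually less than $\eta_j$.

Assign $\theta$ to the part $\Theta_l$, where $l$ is the first index such that $(\theta_j,\eta_j)\in G_l$ for infinitely many $j$. This assignment does not depend on $P$. With probability at least $1-\eps$ the function $\sg_P$ is constant on $G_l$. In that case, by \eqref{eq:limit}, $\sign P$ equals the same constant at every point of $\Theta_l$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:form}}

\begin{proof}[Proof of Lemma~\ref{lem:form}]\phantomsection\label{proof:form}
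In round $l$, compare each preactivation of layer $l$ with each breakpoint of $\psi$. This takes at most $KU$ tests and determines which polynomial each unit applies; at a breakpoint it is a constant. By induction, once $x$ and the earlier signs are fixed, the preactivations of layer $l$ are polynomials in $\theta$ of degree at most $\delta_l$, where $\delta_1=1$ and $\delta_{l+1}=1+r\delta_l$. The output has degree at most $\delta_D\le Dr^{D-1}$. The bound on $\En$ follows from $D\le U+1$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:cut}}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]\phantomsection\label{proof:iso}
We may assume $\|v_i\|=1$. Put $\nu^*=\max_i\nu_i<1/H$, and note that $M>H$. Consider
\[
F(B)=\sum_i\nu_i\log\inn{Bv_i}{v_i}
\]
on positive definite matrices of determinant one. We show that $F$ attains its minimum.

A subspace of dimension $j<H$ contains at most $j$ of the $v_i$. By compactness of the Grassmannians, there is $\alpha>0$ such that at most $j$ of the $v_i$ are at distance less than $\alpha$ from any such subspace. Let $\lambda_1\ge\dots\ge\lambda_H$ be the eigenvalues of $B$. If $\inn{Bv_i}{v_i}<\alpha^2\lambda_l$, then $v_i$ is at distance less than $\alpha$ from the span of the last $H-l$ eigenvectors, so this happens for at most $H-l$ indices $i$.

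Hence the $H$ smallest of the numbers $\inn{Bv_i}{v_i}$ are at least $\alpha^2\lambda_H,\dots,\alpha^2\lambda_1$ respectively, and the others are at least $\alpha^2\lambda_1$. Since $\prod_l\lambda_l=1$,
\[
F(B)\ge\log(\alpha^2\lambda_1)-\nu^*\sum_l\log\frac{\lambda_1}{\lambda_l}=\log\alpha^2+(1-H\nu^*)\log\lambda_1 .
\]
So the sublevel sets of $F$ are compact, and there is a minimizer $B$.

Put $A=B^{1/2}$. For a symmetric matrix $S$ of trace zero, differentiating $F(Ae^{sS}A)$ at $s=0$ gives $\sum_i\nu_i\inn{Su_i}{u_i}=0$. Thus $\sum_i\nu_iu_iu_i^\top$ is a multiple of the identity, and its trace is one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:partition}]\phantomsection\label{proof:partition}
\emph{Step 1 (the embedding).} Let $v(w)\in\R^H$ list the monomials of degree at most $k$ at $w\in\R^q$. It is never zero. The determinant of $v(w_1),\dots,v(w_H)$ is a nonzero polynomial with integer coefficients in the coordinates of the $w_i$, so it does not vanish at distinct points of $\Gamma$. Lemma~\ref{lem:iso} gives an invertible $A$ such that $u(w):=Av(w)/\|Av(w)\|$ satisfies
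\begin{equation}\label{eq:iso}
\int uu^\top\,d\nu=I/H .
\end{equation}

\emph{Step 2 (cells of small diameter).} For $w,w'\in\R^q$ let
\[
S_{w,w'}=\{g\in\R^H:\ \inn g{Av(w)}\inn g{Av(w')}<0\}.
\]
The trace of $S_{w,w'}$ on $m\ge2q$ given vectors is determined by the signs of $m$ polynomials of degree at most $2k$ in $(w,w')$. By (W) there are at most $(Ckm/q)^{2q}$ traces, so the family has VC dimension at most $Cq\log k$.

The standard Gaussian measure of $S_{w,w'}$ is the angle between $u(w)$ and $u(w')$ divided by $\pi$. By (N), with positive probability $t=\lceil Cq\log k\rceil\ge q$ independent Gaussian vectors $g_1,\dots,g_t$ meet every $S_{w,w'}$ for which this angle is at least $\pi/3$. Almost surely, none of the polynomials $Q_l(w)=\inn{g_l}{Av(w)}$ vanishes at a point of $\Gamma$. Fix vectors with both properties. Each $Q_l$ has constant sign on each cell, so
\begin{equation}\label{eq:diam}
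\inn{u(w)}{u(w')}>\tfrac12\qquad\text{whenever $w$ and $w'$ lie in the same cell.}
\end{equation}
By (W) there are at most $(Ckt/q)^q\le(Ck\log k)^q$ cells.

\emph{Step 3 (hypersurfaces lie in small subspaces).} Let $R\ne0$ have degree $e$. We may assume $e\le k$, as otherwise the claim is trivial. The multiples of $R$ of degree at most $k$ form a space of dimension
\[
\binom{k-e+q}{q}=H\prod_{i=1}^q\Bigl(1-\frac e{k+i}\Bigr)\ge H\Bigl(1-\frac{qe}k\Bigr).
\]
Their coefficient vectors are orthogonal to $v(w)$ whenever $R(w)=0$. Since $A$ is invertible, the vectors $u(w)$ with $R(w)=0$ span a subspace of dimension at most $Hqe/k$. Let $\Pi$ be the orthogonal projection onto it. By \eqref{eq:iso},
\[
\int\|\Pi u\|^2\,d\nu=\frac{\operatorname{tr}\Pi}H\le\frac{qe}k .
\]
If a cell contains a zero $w$ of $R$, then every $w'$ in that cell has $\|\Pi u(w')\|\ge\inn{u(w')}{u(w)}>\frac12$, by \eqref{eq:diam}. Markov's inequality bounds the total mass of these cells by $4qe/k$.
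\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]\phantomsection\label{proof:cover}
Let $\Gamma_0\subset\Gamma$ be finite and nonempty, and take $t$ and $H$ from Proposition~\ref{prop:partition}. Consider systems of $t$ polynomials of degree at most $k$, none vanishing at a point of $\Gamma_0$. Let $\AAA$ be the finite family of good sets that are the intersection of $\Gamma_0$ with a cell of such a system. Fix one system for each member of $\AAA$. Choose $N_0=(Ck\log k)^q$ larger than $H$ and larger than twice the bound on the number of cells in Proposition~\ref{prop:partition}.

\emph{Step 1 (one heavy good set).} We claim that every probability measure $\nu$ on $\Gamma_0$ gives mass at least $1/N_0$ to some member of $\AAA$. Singletons belong to $\AAA$, since they are good and can be cut out by a small sphere. This settles the case in which $\nu$ has an atom of mass at least $1/H$.

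Otherwise apply Proposition~\ref{prop:partition}. For every value of $P$, the polynomial $R(\theta,\eta)=P(\theta)^2-\eta^2$ is nonzero and has degree at most $2\Delta$. The set $\{R\ne0\}$ is the disjoint union of the open sets $\{P>|\eta|\}$, $\{P<-|\eta|\}$ and $\{|P|<|\eta|\}$. So $\sg_P$ is constant on each cell that misses $\{R=0\}$. The other cells have total mass at most $8q\Delta/k\le\eps/2$. Taking the expectation over $P$ gives
\[
\sum_{\text{cells }O}\nu(O)\,\PP\bigl(\sg_P\text{ is not constant on }O\cap\Gamma_0\bigr)\le\frac\eps2 .
\]
Thus the cells $O$ for which $O\cap\Gamma_0$ is good carry at least half the mass, and one of them has mass at least $1/N_0$.

\emph{Step 2 (duality).} For $\gamma\in\Gamma_0$ put $\AAA_\gamma=\{G\in\AAA:\gamma\in G\}$. By Step~1 and the minimax theorem, there is a probability measure $\pi$ on $\AAA$ with $\pi(\AAA_\gamma)\ge1/N_0$ for every $\gamma\in\Gamma_0$.

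\emph{Step 3 (sampling).} Take $m$ members of $\AAA$ and pool their $mt$ polynomials. Two points of $\Gamma_0$ in the same cell of the pooled system belong to the same ones among these members. By (W), the sets $\AAA_\gamma$ therefore have at most $(Ckm\log k)^q$ traces on the $m$ members. Since $k\ge q$, the family $(\AAA_\gamma)_{\gamma\in\Gamma_0}$ has VC dimension at most $Cq\log k$.

By (N), some subfamily of $\AAA$ with at most $Cq(\log k)N_0\log N_0$ members meets every $\AAA_\gamma$, which means that it covers $\Gamma_0$. As $q\ge2$, this number is at most $(Ck\log^2k)^q$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rigid}}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]\phantomsection\label{proof:rigid}
Append a $D$th round that tests the sign of the output minus $j\eps$, for every integer $j$ with $|j|\le\lceil1/\eps\rceil$. Two outputs that give the same results in this round have the same sign, and their clipped values differ by at most $\eps$. By repeating tests we may assume that every round has $s'=\lceil5s/\eps\rceil$ of them.

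We construct partitions for $l=0,\dots,D$ by induction. At stage $l$, each part $\Theta$ has a Borel set $E_\Theta$ of measure at most $l\eps/D$, and for $x\notin E_\Theta$ the signs found in the first $l$ rounds do not depend on $\theta\in\Theta$. For $l=0$ take $\Theta=\R^p$ and $E_\Theta=\emptyset$.

Given a part $\Theta$ at stage $l<D$, fix $\theta_0\in\Theta$. Let $P_{x,1},\dots,P_{x,s'}$ be the polynomials tested in round $l+1$ of the computation of $f_{\theta_0}(x)$. Their coefficients are Borel in $x$. For $x\notin E_\Theta$, these same polynomials are tested for every $\theta\in\Theta$.

Apply Theorem~\ref{thm:cutting}, with accuracy $\eps/(2Ds')$, to $P=P_{x,I}$, where $x\sim\mu$ and $I$ is independent and uniform in $\{1,\dots,s'\}$. For each resulting part $\Theta'$ there is a Borel set $E'$ of measure at most $\eps/D$, outside which all of $P_{x,1},\dots,P_{x,s'}$ have constant sign on $\Theta'$. The parts at stage $l+1$ are the nonempty sets $\Theta\cap\Theta'$, with exceptional sets $E_\Theta\cup E'$.

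Each of the $D$ stages multiplies the number of parts by at most $(2pDs\Delta/\eps)^{Cp}$, which gives the stated count.
\end{proof}

\subsection{Proofs for Section~\ref{sec:prob}}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]\phantomsection\label{proof:envelope}
For a bracket $(a,b)$, let $\mathcal G$ be the set of functions $\clip\circ f$, where $f\in\FF$ is $L$-Lipschitz and lies in the bracket. If $\mathcal G$ is nonempty, choose $g\in\mathcal G$ and put $w=\sup_{g'\in\mathcal G}|g'-g|$. As a bounded supremum of $2L$-Lipschitz functions, $w$ is $2L$-Lipschitz. Moreover $0\le w\le b-a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]\phantomsection\label{proof:noise}
Put $m_i=\EE[y_i\mid x_i]$ and $f_i=\clip f(x_i)$. Then
\[
(f(x_i)-y_i)^2\ge(f_i-y_i)^2\ge z_i^2-2z_i(f_i-m_i)=y_i^2-m_i^2-2z_if_i .
\]
The variables $y_i^2-m_i^2$ lie in $[-1,1]$ and have mean $\sigma^2$. By Hoeffding's inequality, their average is at least $\sigma^2-\eps/2$ outside an event of probability $e^{-n\eps^2/8}$. Averaging the display over $i$ gives the claim.
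\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]\phantomsection\label{proof:profile}
(a) For $a>\omega(t)$ choose $\lambda>0$ with $t+\Lambda_h(\lambda)\le\lambda a$. By Chernoff's bound, a deviation of at least $a$ has probability at most $e^{-n(\lambda a-\Lambda_h(\lambda))}\le e^{-nt}$. Let $a$ decrease to $\omega(t)$.

(b) Put $Y=h-\EE h$. For $\lambda>0$ we have $\EE e^{\lambda Y}\ge1$, so Jensen's inequality gives
\[
\lambda\,\EE Y_+\le\log(1+\EE e^{\lambda Y})\le1+\Lambda_h(\lambda).
\]
Now use $\EE|Y|=2\EE Y_+$.

(c) For every $\lambda>0$ we have $\Lambda_{-h}(\lambda)\ge\lambda\EE h-1$. Apply the definition of $\omega(1)$ to $-h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]\phantomsection\label{proof:core}
Take the pairs $(g,w)$ of Lemma~\ref{lem:envelope}, with $\eta=\eps/32$. They do not depend on the data. By Lemma~\ref{lem:noise}, outside an event of probability $\delta/3$, the existence of an $L$-Lipschitz $f\in\FF$ that $\eps$-fits the data implies
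\begin{equation}\label{eq:Z}
Z_{g,w}:=\frac1n\sum_i\bigl(z_ig(x_i)+2w(x_i)\bigr)\ge\frac\eps4
\end{equation}
for one of the pairs. We show that \eqref{eq:Z} fails for all pairs with probability at least $1-2\delta/3$.

\emph{Case (i).} Write $\mu=\sum_{j\le J}\alpha_j\mu_j$. Generate each sample by drawing an index $j_i$ with law $\alpha$, then $x_i\sim\mu_{j_i}$, and then $y_i$ from its conditional law given $x_i$. Thus $\EE[z_i\mid x_i,j_i]=0$. Let $n_j$ be the number of $i$ with $j_i=j$, and put
\begin{align*}
\xi_i&=z_i\bigl(g(x_i)-\EE_{\mu_{j_i}}g\bigr)+2\bigl(w(x_i)-\EE_{\mu_{j_i}}w\bigr),\\
Y&=\sum_j\Bigl|\frac1n\sum_{i:\,j_i=j}z_i\Bigr|+4\sum_j\Bigl|\frac{n_j}n-\alpha_j\Bigr| .
\end{align*}
Since $|g|\le1$ and $0\le w\le2$,
\[
Z_{g,w}\le\frac1n\sum_i\xi_i+Y+2\EE_\mu w\le\frac1n\sum_i\xi_i+Y+\frac\eps{16}.
\]

The variable $Y$ does not depend on the pair. Second moments give $\EE Y\le6\sum_j\sqrt{\alpha_j/n}\le6\sqrt{J/n}$, and changing one sample changes $Y$ by at most $12/n$. By the bounded differences inequality and the assumption on $n$, we have $Y\le\eps/16$ with probability at least $1-\delta/3$.

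For a fixed pair the $\xi_i$ are i.i.d.\ and centered. Their sub-Gaussian norm is at most $CL\tau$, because $|z_i|\le2$ and each $\mu_j$ is $\tau$-concentrated. Hence \cite[Section~2.6]{Vershynin}
\[
\PP\Bigl(\frac1n\sum_i\xi_i>\frac\eps{16}\Bigr)\le\exp\Bigl(-\frac{n\eps^2}{CL^2\tau^2}\Bigr)\le\frac\delta{3N},
\]
provided the constant in the definition of $L$ is small enough. After a union bound, $Z_{g,w}\le3\eps/16$ for all pairs.

\emph{Case (ii).} The function $h=|g-\EE g|+w$ is bounded and $3L$-Lipschitz, and
\[
Z_{g,w}\le\Bigl|\frac1n\sum_iz_i\Bigr|+\frac2n\sum_ih(x_i).
\]
By Hoeffding's inequality the first term is at most $\eps/16$ with probability at least $1-\delta/3$. By Lemma~\ref{lem:profile}(b), $\EE h\le2L\omega(t)+\eps/32$. By Lemma~\ref{lem:profile}(a), with probability at least $1-Ne^{-nt}\ge1-\delta/3$, the sample mean of $h$ is at most $\EE h+3L\omega(t)$ for all pairs. Then $Z_{g,w}\le\eps/8+10L\omega(t)<\eps/4$.
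\end{proof}

\subsection{Proofs for Section~\ref{sec:smooth}}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]\phantomsection\label{proof:smooth}
Let $\eta\in(0,\frac12)$ and $r=\lceil C_\psi\log(1/\eta)\rceil$. Outside $[-r,r]$ replace $\psi$ by its affine asymptotes. On each of the $2r$ unit intervals inside, replace it by its Taylor polynomial of degree $r$ at the midpoint. By Cauchy's estimate the error there is $O_\psi(r2^{-r})$. The resulting activation $\tilde\psi$ has $2r+2$ pieces and is uniformly within $\eta$ of $\psi$.

Let $\tilde f$ be the network with the same weights as $f$ and with activation $\tilde\psi$. Let $e_l$ be the largest difference between corresponding units in the first $l$ layers. Then $e_1\le\eta$ and $e_{l+1}\le\eta+C_\psi UWe_l$, so $|f-\tilde f|\le\eta(C_\psi UW)^D$ on $X$. Choose $\eta$ so that this bound equals $\eps/4$. Then $r\le C_\psi D\log(4UW/\eps)$.

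Cover the networks $\tilde f$ by brackets of size $\eps/2$, using Lemma~\ref{lem:form} and Theorem~\ref{thm:brackets}. Widen each bracket by $\eps/4$ on both sides and clip it. This gives the claimed bracketing bound, and Proposition~\ref{prop:core} gives the two laws.
\end{proof}

\subsection{Proofs for Section~\ref{sec:scope}}

\begin{proof}[Proof of Proposition~\ref{prop:nonet}]\phantomsection\label{proof:nonet}
Put $a=d^{-1/2}$. Two hidden layers with $O(d)$ weights compute
\begin{align*}
b(x)&=\relu\Bigl(1-\frac2a\sum_{j=1}^d\bigl||x_j|-a\bigr|\Bigr),\\
h(x)&=\relu\Bigl(\sum_{j=1}^d2^{j-1}\bigl[\relu(2x_j/a)-\relu(2x_j/a-1)\bigr]\Bigr).
\end{align*}
The function $b$ is $2d$-Lipschitz and takes values in $[0,1]$. Where $b(x)>0$ we have $|x_j|>a/2$ for all $j$, so $h(x)$ is the integer whose binary digits record the orthant of $x$.

For a $d$-element set $S\subset\{0,\dots,2^d-1\}$, a third layer computes
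\[
g_S=\sum_{u\in S}\bigl[\relu(h-u+1)-2\relu(h-u)+\relu(h-u-1)\bigr]\ge0,
\]
and a fourth gives the output $f_S=b-\relu(b-g_S)=\min(b,g_S)$. Thus $f_S$ equals $b$ on the orthants listed in $S$ and vanishes elsewhere. It is $2d$-Lipschitz, since $b$ vanishes on the coordinate hyperplanes. On the unit vectors $(\pm a,\dots,\pm a)$ it is the indicator of $S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pdim}]\phantomsection\label{proof:pdim}
\emph{The space.} For infinitely many $M$ there is a connected $6$-regular graph on $M$ vertices with second eigenvalue at most $2\sqrt5$ and girth at least $\frac12\log_5M$ \cite{LPS}. Put $d=\lfloor\frac1{20}\log_5M\rfloor$, and let $\rho$ be the graph distance divided by $d$.

The spectral gap implies that the $\rho$-diameter is at most $C$, and that $\mu(|h-\EE h|>t)\le Ce^{-cdt}$ for $1$-Lipschitz $h$ \cite{AM}. Only $t\le C$ matters, so the tail is at most $Ce^{-cdt^2}$, and $\mu$ is $C/\sqrt d$-concentrated. The girth is at least $10d$, so each ball of $\rho$-radius $2$ is an isometrically embedded tree. It has at most $2\cdot5^{2d}\le2M^{1/10}$ vertices.

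\emph{The class.} Put $\phi_\theta=\max(0,1-\rho(\cdot,\theta))$. Take all sums $f=\sum_{i\le d}s_i\phi_{\theta_i}$ with $s_i=\pm1$ and with centers at pairwise distance greater than $2$. The bumps have disjoint supports, so $f$ is a difference of two maxima of $1$-Lipschitz functions and is $2$-Lipschitz. With probability at least $1-d^2M^{-9/10}$, the $d$ random points are admissible centers, and then every choice of signs is interpolated.

\emph{The pseudo-dimension.} Fix $m$ pairs $(x_j,t_j)$. We first count the vectors $(\sign(\phi_\theta(x_j)-|t_j|))_{j\le m}$ as $\theta$ varies. All $\theta$ at distance at least $1$ from every $x_j$ give the same vector. Any other $\theta$ is within distance $1$ of some $x_{j_0}$, and then only the points $x_j$ within distance $2$ of $x_{j_0}$ matter.

The subtree spanned by these points is a union of at most $2m$ paths with no marked points or branch points in their interiors. Suppose the point of the subtree nearest to $\theta$ is at position $u$ on one of these paths, and at distance $v$ from $\theta$. Each relevant distance $\rho(x_j,\theta)$ is then $v+u$ or $v-u$, plus a constant depending on $j$ and the path. This leaves at most $(2m+1)^2$ vectors per path, and $Cm^4$ in all.

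Whether $f(x_j)>t_j$ is determined by these vectors for $\theta_1,\dots,\theta_d$ and by the signs $s_i$. If the $m$ pairs are shattered, then $2^m\le(2Cm^4)^d$, and so $m\le Cd\log d$.
\end{proof}

\end{document}
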